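# A Short Complexity Proof for Corrected Volumetric Barrier Decomposition Algorithms for Stochastic Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ariyawansa and Zhu [3] stated polynomial iteration bounds for short-step and long-step volumetric barrier decomposition algorithms for two-stage stochastic convex quadratic programs with finitely many scenarios. We show that these theorems fail as printed: the first Newton step can leave the feasible set. After adding one volumetric term per scenario and using the exact Hessian, we prove both theorems with their original parameters and bounds. The hypotheses are also the original ones: strict feasibility, full column rank, nonempty compact second-stage solution sets, exactly solved subproblems, and a nearly central starting point. The proof is elementary and self-contained. It replaces the theory of self-concordant families by the observation that solving the subproblems can only lower the barrier objective of the undecomposed problem.

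**AMS Subject Classifications:** 90C15, 90C20, 90C51

**Keywords:** Quadratic Programming, Stochastic Programming, Volumetric Barrier, Self-Concordance, Decomposition

## 1 Introduction

Inequalities between vectors are componentwise. For symmetric matrices, $X\succeq Y$ ($X\succ Y$) means that $X-Y$ is positive semidefinite (positive definite). The Frobenius norm is $\|\cdot\|_F$, and $D^jf(z)[\xi]$ is the $j$-th derivative of $\tau\mapsto f(z+\tau\xi)$ at $\tau=0$.

A two-stage stochastic quadratic program (SQP) with $K$ scenarios, of probabilities $p_1,\dots,p_K>0$, is the problem

$$
\text{minimize }\ \tfrac12x^TCx+c^Tx+\sum_{k=1}^Kp_kQ^{(k)}(x)\quad\text{subject to }\ Ax\ge b, \tag{1}
$$

where $Q^{(k)}(x)$ is the optimal value of

$$
\text{minimize }\ q_k(y):=\tfrac12y^TH^{(k)}y+(d^{(k)})^Ty\quad\text{subject to }\ T^{(k)}x+W^{(k)}y\ge h^{(k)}. \tag{2}
$$

Here $A\in\mathbb R^{m_1\times n_1}$, $T^{(k)}\in\mathbb R^{m_2\times n_1}$, $W^{(k)}\in\mathbb R^{m_2\times n_2}$, $C\succeq0$ and $H^{(k)}\succeq0$.

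A barrier decomposition algorithm adds barriers with weight $\mu$ to both stages and solves the $K$ second-stage problems separately. It then applies Newton's method to the resulting function $\eta(\mu,x)$ of the first-stage variable. Zhao [13] analyzed this scheme for linear problems and the logarithmic barrier. Cho [7] and Mehrotra and Özevin [9] treated SQPs, and Chen and Mehrotra [6] treated general self-concordant barriers. Ariyawansa and Zhu [3, 4] used the volumetric barrier of Vaidya [12].

The main results of [3], its Theorems 6 and 7, bound the number of Newton steps needed to reduce $\mu$ from $\mu^0$ to $\epsilon$. The bounds are $O(\sqrt\vartheta\ln(\mu^0/\epsilon))$ for short steps and $O(\vartheta\ln(\mu^0/\epsilon))$ for long steps, where

$$
\vartheta:=(n_1c_1+n_2c_2)(1+K),\qquad c_1:=225\sqrt{m_1},\qquad c_2:=225\,m_2^{3/2}.
$$

**These theorems cannot be proved as printed.** The second-stage barrier of [3] is built from $W^{(k)}$ alone and does not control changes of $x$. Proposition 1 below gives a two-variable SQP on which both algorithms break down. In addition, a term is missing from the Hessian formula in [3]. We therefore make two corrections:

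- We add to each subproblem a volumetric term built from $[T^{(k)}\ W^{(k)}]$.
- We use the exact Hessian of $\eta$.

With these corrections, and under the assumptions of [3], we prove both bounds with the same $\vartheta$, proximity thresholds and updates of $\mu$ (Theorems 1 and 2).

The analyses cited above show that $\eta$ is a self-concordant family in the sense of Nesterov and Nemirovskii [11]; see [10] for the same approach to dual decomposition. This requires estimates for the third derivative of an optimal value function and for the $\mu$-derivatives of its gradient and Hessian, followed by the theory of such families. The closest existing route to bounds like ours is to combine [6] with Anstreicher's self-concordance theorem for the volumetric barrier [2].

Our proof needs none of these estimates and invokes none of these theorems. It follows one number, the optimality gap of the *undecomposed* barrier problem. Solving subproblems cannot increase this gap, so the motion of their solutions never has to be estimated. One Taylor estimate on a line then controls the Newton steps of both algorithms.

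Several ingredients are known. The inequalities of Lemma 1 are, up to constants, those of the volumetric barrier literature [1, 2, 11, 12], and we derive them from one power series. Lemmas 4–6 are variants of standard estimates for self-concordant functions [11]. Counting Newton steps by function values is classical [5, §11.5]. DeMiguel and Nogales [8] related decomposition steps to Schur complement Newton steps in their study of local convergence. Our contribution is the use of the gap to bypass the self-concordant family, together with the counterexample and the correction.

In §2 we define the barrier and compute its derivatives. In §3 we prove the estimates for the undecomposed problem. The algorithms are stated in §4, and §5 contains their complexity analysis and the counterexample.

## 2 A Volumetric Barrier for SQPs

### 2.1 Formulation

Write $z=(x,y)$ with $y=(y^{(1)},\dots,y^{(K)})$, and define the slacks

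$$
s_1:=Ax-b,\qquad s_2^{(k)}:=T^{(k)}x+W^{(k)}y^{(k)}-h^{(k)}.
$$

Let $\mathcal G$ be the open convex set of all $z$ with positive slacks, and let $\mathcal F_0$ be its projection on the $x$-space. The SQP amounts to minimizing

$$
q(z):=\tfrac12x^TCx+c^Tx+\sum_kp_kq_k(y^{(k)})
$$

over the *feasible* $z$, that is, those with nonnegative slacks. Let $q^*$ be the infimum. We use the assumptions of [3].

**Assumption 1.** $\mathcal F_0\neq\emptyset$.

**Assumption 2.** For every $x\in\mathcal F_0$ and every $k$, the solution set of (2) is nonempty and compact.

**Assumption 3.** $A$ and all $W^{(k)}$ have full column rank.

The condition on $A$ is implicit in [3], since without it the first-stage barrier is not finite.

For a matrix $U$ of full column rank and a vector $s>0$, put

$$
\Phi_U(s):=\tfrac12\ln\det(U^TS^{-2}U),\qquad S:=\operatorname{diag}(s).
$$

Let the columns of $U^{(k)}$ be a basis of the range of $[T^{(k)}\ W^{(k)}]$, and let $r_k\le m_2$ be their number. Define

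$$
V_1:=\Phi_A(s_1),\qquad V_2^{(k)}:=\Phi_{W^{(k)}}(s_2^{(k)}),\qquad V_3^{(k)}:=\Phi_{U^{(k)}}(s_2^{(k)}),\qquad c_3:=225\sqrt{m_2}.
$$

For $\mu>0$, the barrier problem is to minimize over $\mathcal F_0$ the function

$$
\eta(\mu,x):=\tfrac12x^TCx+c^Tx+\mu c_1V_1(x)+\sum_k\min_{y^{(k)}}J_k(x,y^{(k)}), \tag{3}
$$

where the $k$-th subproblem is

$$
\text{minimize }\ J_k(x,y^{(k)}):=p_k\big(q_k(y^{(k)})+\mu c_2V_2^{(k)}\big)+\mu c_3V_3^{(k)}\quad\text{over }\{y^{(k)}:s_2^{(k)}>0\}. \tag{4}
$$

Deleting the terms $V_3^{(k)}$ gives the barrier problem [3, (11, 12)].

The objective of the undecomposed barrier problem is

$$
F_\mu:=\frac q\mu+B,\qquad B:=c_1V_1+\sum_k\big(p_kc_2V_2^{(k)}+c_3V_3^{(k)}\big),
$$

so that $\eta(\mu,x)=\mu\min_yF_\mu(x,y)$. Let $\nu$ be the sum, over the terms of $B$, of the weight times the rank. Since $c_3r_k\le c_2$,

$$
\nu=n_1c_1+n_2c_2+c_3\sum_kr_k\ \le\ n_1c_1+n_2c_2+Kc_2\ \le\ \vartheta. \tag{5}
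$$

### 2.2 Expressions for the derivatives

**Lemma 1.** *Let $U\in\mathbb R^{m\times r}$ have rank $r$, and let $s>0$, $v\in\mathbb R^m$ and $u:=S^{-1}v$. Put $g_j:=D^j\Phi_U(s)[v]$. Then:*

*(a) $g_1^2\le rg_2$, and $g_1\le r$ if $s+v\ge0$;*

*(b) $|g_3|\le6\|u\|_\infty\,g_2$;*

*(c) $\|u\|_\infty^2\le\sqrt m\,g_2$ if $v$ is in the range of $U$.*

*Proof.* Choose an orthogonal matrix $P=[P_1\ P_2]$ such that $P_1$ and $S^{-1}U$ have the same range. Let $\Lambda:=\operatorname{diag}(u)$, and partition

$$
P^T\Lambda P=\begin{pmatrix}X&Y\\Y^T&Z\end{pmatrix}
$$

accordingly ($Y$ and $Z$ are absent if $r=m$). The matrices $M_j:=P_1^T\Lambda^jP_1$ are

$$
M_1=X,\qquad M_2=X^2+YY^T,\qquad M_3=X^3+XYY^T+YY^TX+YZY^T.
$$

Up to an additive constant, $\Phi_U(s+\tau v)$ equals

$$
\tfrac12\ln\det\big(P_1^T(I+\tau\Lambda)^{-2}P_1\big)=\tfrac12\ln\det\big(I-2\tau M_1+3\tau^2M_2-4\tau^3M_3+O(\tau^4)\big).
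$$

The series $\ln\det(I+E)=\operatorname{tr}E-\frac12\operatorname{tr}E^2+\frac13\operatorname{tr}E^3-\cdots$ gives

$$
\begin{aligned}
g_1&=-\operatorname{tr}X,\\
g_2&=3\operatorname{tr}M_2-2\operatorname{tr}M_1^2=\|X\|_F^2+3\|Y\|_F^2,\\
g_3&=-12\operatorname{tr}M_3+18\operatorname{tr}(M_1M_2)-8\operatorname{tr}M_1^3\\
&=-2\operatorname{tr}X^3-6\operatorname{tr}(Y^TXY)-12\operatorname{tr}(YZY^T).
\end{aligned}
$$

(a) We have $(\operatorname{tr}X)^2\le r\|X\|_F^2$. If $s+v\ge0$, then $\Lambda\succeq-I$, and so $X\succeq-I$.

(b) The spectral norms of $X$ and $Z$ are at most $\|u\|_\infty$. Hence $|g_3|\le\|u\|_\infty(2\|X\|_F^2+18\|Y\|_F^2)$.

(c) Assume $u\ne0$, and let $\sigma_i$ be the squared length of row $i$ of $P_1$. Since $u=P_1P_1^Tu$, the Cauchy–Schwarz inequality gives $u_i^2\le\sigma_i\|u\|_2^2$. Using that inequality once more,

$$
g_2\ge\operatorname{tr}M_2=\sum_i\sigma_iu_i^2\ge\frac{\sum_iu_i^4}{\sum_iu_i^2}\ge\Big(\frac1m\sum_iu_i^4\Big)^{1/2}\ge\frac{\|u\|_\infty^2}{\sqrt m}.\qquad\square
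$$

The range condition in (c) explains the added term. A change of $x$ can move $s_2^{(k)}$ in a direction outside the range of $W^{(k)}$, but never outside that of $U^{(k)}$.

**Lemma 2.** *Let $z\in\mathcal G$ and let $\xi$ be any direction. Let $\omega$ be the maximum of $|s(z+\xi)-s(z)|/s(z)$ over all scalar slacks $s$. Then, at $z$,*

$$
(DB[\xi])^2\le\nu\,D^2B[\xi],\qquad|D^3B[\xi]|\le6\omega\,D^2B[\xi],\qquad225\,\omega^2\le D^2B[\xi]. \tag{6}
$$

*Moreover $\nabla^2B(z)\succ0$, and*

$$
DB(z)[w-z]\le\nu\quad\text{for every feasible }w. \tag{7}
$$

*Proof.* Sum Lemma 1(a) and (b) over the terms of $B$. This gives (7), the second inequality of (6) and, by Cauchy–Schwarz, the first.

All terms of $B$ are convex. The third inequality therefore follows from Lemma 1(c), applied to the term $c_1V_1$ or $c_3V_3^{(k)}$ that contains a slack attaining $\omega$. Finally, by Assumption 3, $\omega=0$ only if $\xi=0$. $\square$

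For $F_\mu$ at $z\in\mathcal G$, define the local norm, the Newton step, the Newton decrement and the gap by

$$
\|\xi\|_{\mu,z}:=\big(D^2F_\mu(z)[\xi]\big)^{1/2},\qquad\Delta z:=-\nabla^2F_\mu(z)^{-1}\nabla F_\mu(z),
$$

$$
\lambda_\mu(z):=\|\Delta z\|_{\mu,z}=\max_{\|\xi\|_{\mu,z}=1}DF_\mu(z)[\xi],\qquad e_\mu(z):=F_\mu(z)-\inf_{\mathcal G}F_\mu.
$$

The algorithms use the first-stage quantities

$$
\Delta x:=-(\nabla^2_{xx}\eta)^{-1}\nabla_x\eta,\qquad\delta(\mu,x):=\big(\mu^{-1}\Delta x^T\,\nabla^2_{xx}\eta\,\Delta x\big)^{1/2}. \tag{8}
$$

The next lemma contains everything we need about the decomposition.

**Lemma 3.** *Let $\mu>0$ and $x\in\mathcal F_0$. The subproblems (4) have unique solutions, which together with $x$ form a point $z_\mu(x)\in\mathcal G$. The quantities (8) are well defined, and:*

*(a) $e_\mu(z_\mu(x))\le e_\mu(x,y)$ whenever $(x,y)\in\mathcal G$;*

*(b) $\Delta x$ is the $x$-part of the Newton step $\Delta z$ at $z_\mu(x)$, and $\delta(\mu,x)=\lambda_\mu(z_\mu(x))$.*

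*Proof.* By Assumption 2, on the feasible part of a large sphere around a solution of (2), $q_k$ exceeds its minimum by at least some positive constant. By convexity, $q_k$ therefore grows at least linearly on the feasible set of (2).

Since $U^TS^{-2}U\succeq\|s\|_\infty^{-2}U^TU$, the barrier terms decrease at most logarithmically. So $J_k\to\infty$ as $\|y^{(k)}\|\to\infty$.

If $y^{(k)}$ approaches a boundary point, then some slack tends to $0$, and the corresponding rows of $W^{(k)}$ and $U^{(k)}$ are nonzero. For either matrix $U$, the trace of $U^TS^{-2}U$ tends to infinity while its eigenvalues stay bounded away from $0$. So again $J_k\to\infty$.

Thus a minimizer exists. Since $\nabla^2F_\mu\succ0$, it is unique, and it is smooth in $x$ by the implicit function theorem. Part (a) holds because $z_\mu(x)$ minimizes $F_\mu(x,\cdot)$.

For (b), write $F=F_\mu$ and use subscripts for partial derivatives at $z_\mu(x)$. Differentiating $F_y=0$ gives $dy/dx=-F_{yy}^{-1}F_{yx}$. Hence

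$$
\nabla_x\eta=\mu F_x,\qquad\nabla_{xx}^2\eta=\mu\big(F_{xx}-F_{xy}F_{yy}^{-1}F_{yx}\big)\succ0. \tag{9}
$$

Write $\Delta z=(\xi_1,\xi_2)$. The Newton equations are

$$
F_{xx}\xi_1+F_{xy}\xi_2=-F_x,\qquad F_{yx}\xi_1+F_{yy}\xi_2=0.
$$

Eliminating $\xi_2$ gives $\xi_1=\Delta x$. Consequently $\lambda_\mu^2=-F_x^T\Delta x=\delta^2$. $\square$

The matrix $F_{yy}$ is block diagonal, so (9) is computed scenario by scenario.

Formula [3, (18)] lacks the last term of (9). It relies on [3, Proposition 1], which asserts that the mixed derivatives of $V_2^{(k)}$ vanish. That assertion fails already for the single constraint $x+y\ge0$, where $V_2=-\ln(x+y)$.

## 3 Characteristics of $F_\mu$

### 3.1 Self-Concordance of $F_\mu$

**Lemma 4.** *Let $z\in\mathcal G$, $\|\xi\|_{\mu,z}=1$ and $0\le\tau\le1$. Then $z+\tau\xi\in\mathcal G$, and $g(\tau):=F_\mu(z+\tau\xi)$ satisfies*

$$
g'(\tau)\ge g'(0)+\frac{4\tau}5,\qquad\Big|g(\tau)-g(0)-\tau g'(0)-\frac{\tau^2}2\Big|\le\frac{\tau^3}{10}. \tag{10}
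$$

*Proof.* Since $q$ is convex and quadratic, $D^2F_\mu\ge D^2B$ and $D^3F_\mu=D^3B$. By (6) we have $\omega\le1/15$, so the segment lies in $\mathcal G$.

Applying (6) at each point of the segment gives $|g'''|\le\frac25(g'')^{3/2}$, that is, $|((g'')^{-1/2})'|\le\frac15$. As $g''(0)=1$,

$$
1-\frac{2\tau}5\le\Big(1+\frac\tau5\Big)^{-2}\le g''(\tau)\le\Big(1-\frac\tau5\Big)^{-2}\le1+\frac{3\tau}5.
$$

The outer inequalities follow from convexity, using the tangent at $0$ and the chord over $[0,1]$. Integrating once and twice gives (10). $\square$

Put $\psi(\tau):=\tau^2/2-\tau^3/10$. This function is increasing on $[0,1]$.

**Lemma 5.** *Let $z\in\mathcal G$ and $\lambda:=\lambda_\mu(z)$.*

*(a) If $0<\tau\le\min\{1,\lambda\}$, then $z':=z+(\tau/\lambda)\Delta z\in\mathcal G$ and $F_\mu(z')\le F_\mu(z)-\psi(\tau)$.*

*(b) If $0<\tau\le1$ and $e_\mu(z)<\psi(\tau)$, then $\lambda<\tau$.*

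*(c) If $\lambda\le1/3$, then $F_\mu$ has a minimizer $z^*$ with $\|z^*-z\|_{\mu,z}\le5\lambda/4$, and $e_\mu(z)\le\lambda^2/2+\lambda^3/5$.*

*Proof.* (a) Apply (10) with $\xi=\Delta z/\lambda$, for which $g'(0)=-\lambda\le-\tau$.

(b) If $\lambda\ge\tau$, then (a) gives $e_\mu(z)\ge\psi(\tau)$.

(c) For every unit direction we have $g'(0)\ge-\lambda$. By (10) and convexity, $F_\mu$ increases along every ray from $z$ beyond the distance $5\lambda/4$. So a minimizer $z^*$ over the closed ball of that radius, which lies in $\mathcal G$, is a global minimizer. With $\tau:=\|z^*-z\|_{\mu,z}\le5\lambda/4$, (10) gives

$$
e_\mu(z)\le\lambda\tau-\frac{\tau^2}2+\frac{\tau^3}{10}\le\frac{\lambda^2}2+\frac{\lambda^3}5.\qquad\square
$$

### 3.2 Dependence on the Parameter $\mu$

**Lemma 6.** *Let $z\in\mathcal G$ and $0<\gamma<1$.*

*(a) $\gamma\lambda_{\gamma\mu}(z)\le\lambda_\mu(z)+(1-\gamma)\sqrt\nu$.*

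*(b) If $\lambda_\mu(z)\le1/3$, then*

$$
q(z)-q^*\le(2\nu+1)\mu\quad\text{and}\quad e_{\gamma\mu}(z)\le e_\mu(z)+(\gamma^{-1}-1)(2\nu+1).
$$

*Proof.* (a) We have $\gamma F_{\gamma\mu}=F_\mu-(1-\gamma)B$ and $\nabla^2F_{\gamma\mu}\succeq\nabla^2F_\mu\succeq\nabla^2B$. If $\|\xi\|_{\gamma\mu,z}=1$, it follows that $DF_\mu(z)[\xi]\le\lambda_\mu(z)$ and, by (6), that $|DB(z)[\xi]|\le\sqrt\nu$. This proves (a).

(b) Take $z^*$ from Lemma 5(c), and let $w$ be feasible. By the convexity of $q$, the equation $\nabla F_\mu(z^*)=0$ and (7),

$$
\begin{aligned}
(q(z)-q(z^*))/\mu&\le DF_\mu(z)[z-z^*]+DB(z)[z^*-z]\le\tfrac54\lambda_\mu(z)^2+\nu,\\
(q(z^*)-q(w))/\mu&\le DB(z^*)[w-z^*]\le\nu.
\end{aligned}
$$

Adding these proves the first claim. The second follows from the first and the identity $F_{\gamma\mu}=F_\mu+(\gamma^{-1}-1)q/\mu$. $\square$

## 4 A Class of Volumetric Barrier Algorithms for Solving SQPs

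The following is Algorithm 1 of [3], applied to the function (3).

**Algorithm 1**

```
Input: γ ∈ (0,1), β > 0, μ⁰ ≥ ε > 0, x⁰ ∈ F₀, a rule for the step size θ
x := x⁰,  μ := μ⁰
while μ ≥ ε do
    solve the K subproblems (4); compute Δx and δ from (8) and (9)
    while δ > β do
        x := x + θΔx
        solve the K subproblems (4); compute Δx and δ from (8) and (9)
    end while
    μ := γμ
end while
```

As in [3], the subproblems are solved exactly. The short-step version takes full Newton steps, $\theta=1$. The long-step version takes damped Newton steps, for which we use the standard rule $\theta=1/(1+\delta)$ of [11].

## 5 Complexity Analysis

The algorithm visits the values $\mu=\gamma^i\mu^0$ for $i=0,\dots,N$, where

$$
N\le\frac{\ln(\mu^0/\epsilon)}{\ln(1/\gamma)}\le\frac{\ln(\mu^0/\epsilon)}{1-\gamma}. \tag{11}
$$

If $\delta(\mu^0,x^0)\le\beta$, no Newton step is taken for $i=0$. It remains to count the steps taken after each reduction of $\mu$.

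Put $E_\mu(x):=e_\mu(z_\mu(x))\ge0$ and $\delta=\delta(\mu,x)$. Both theorems rest on the following fact: if $0<\theta\le1$ and $0<\theta\delta\le1$, then

$$
x+\theta\Delta x\in\mathcal F_0\quad\text{and}\quad E_\mu(x+\theta\Delta x)\le E_\mu(x)-\psi(\theta\delta). \tag{12}
$$

Indeed, by Lemmas 3(b) and 5(a), the point $z_\mu(x)+\theta\Delta z$ lies in $\mathcal G$, has $x$-part $x+\theta\Delta x$, and has gap at most $E_\mu(x)-\psi(\theta\delta)$. By Lemma 3(a), solving the subproblems does not increase this gap.

### 5.1 Complexity of the Short-Step Algorithm

**Theorem 1.** *Let Assumptions 1–3 hold. In Algorithm 1, applied to (3), take*

$$
\beta=(2-\sqrt3)/2,\qquad\gamma=1-0.1/\sqrt\vartheta,\qquad\theta=1,
$$

*and suppose $\delta(\mu^0,x^0)\le\beta$. Then all iterates lie in $\mathcal F_0$, and at most one Newton step follows each reduction of $\mu$. The algorithm stops after at most*

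$$
10\sqrt{(n_1c_1+n_2c_2)(1+K)}\ \ln(\mu^0/\epsilon)
$$

*Newton steps.*

*Proof.* We use the numerical bounds $\beta<0.134$, $\gamma>0.99$, $\psi(\beta)>0.008$ and $\psi(2\beta)>0.033$.

Suppose $\delta(\mu,x)\le\beta$, and let $z:=z_\mu(x)$. By Lemmas 3(b) and 6(a) and by (5),

$$
\lambda_{\gamma\mu}(z)\le(\beta+0.1)/\gamma<0.24.
$$

Lemmas 3(a) and 5(c) then give

$$
E_{\gamma\mu}(x)\le e_{\gamma\mu}(z)<0.032<\psi(2\beta).
$$

So $\delta:=\delta(\gamma\mu,x)<2\beta$ by Lemma 5(b).

If $\delta\le\beta$, no step is taken. Otherwise (12) and Lemma 5(c) show that $x+\Delta x\in\mathcal F_0$ and

$$
E_{\gamma\mu}(x+\Delta x)\le\frac{\delta^2}2+\frac{\delta^3}5-\psi(\delta)=0.3\,\delta^3<0.006<\psi(\beta).
$$

Hence $\delta(\gamma\mu,x+\Delta x)<\beta$ by Lemma 5(b). Induction and (11) complete the proof. $\square$

### 5.2 Complexity of the Long-Step Algorithm

**Theorem 2.** *Let Assumptions 1–3 hold. In Algorithm 1, applied to (3), take $\beta=1/6$, any $\gamma\in(0,1)$ and $\theta=1/(1+\delta)$, and suppose $\delta(\mu^0,x^0)\le\beta$. Then all iterates lie in $\mathcal F_0$, and at most $2+101(\gamma^{-1}-1)(2\nu+1)$ Newton steps follow each reduction of $\mu$. The algorithm stops after*

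$$
O\big((n_1c_1+n_2c_2)(1+K)\ln(\mu^0/\epsilon)\big)
$$

*Newton steps, where the implied constant depends only on $\gamma$.*

*Proof.* Suppose $\delta(\mu,x)\le1/6$. By Lemmas 3, 5(c) and 6(b),

$$
E_{\gamma\mu}(x)\le e_{\gamma\mu}(z_\mu(x))\le0.015+(\gamma^{-1}-1)(2\nu+1).
$$

A step is taken only when $\delta>1/6$, and then $1/7<\theta\delta<1$. By (12), the step stays in $\mathcal F_0$ and lowers $E_{\gamma\mu}$ by at least $\psi(1/7)>1/101$. Since $E_{\gamma\mu}\ge0$, the bound for one reduction follows. Induction, (5) and (11) give the total. $\square$

In both theorems the last value of $\mu$ visited is below $\epsilon/\gamma$. By Lemma 6(b), the objective value of the final $x$ in (1) is therefore at most $q^*+(2\nu+1)\epsilon/\gamma$.

### 5.3 Failure of the Uncorrected Algorithms

Let $\eta_0$ be the function of [3], that is, (3) without the terms $V_3^{(k)}$. The next result is not used above. It shows that a correction is needed.

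**Proposition 1.** *Fix any $c_1,c_2,\beta>0$ and $\gamma\in(0,1)$. Let $\theta$ be a positive constant or $1/(1+\delta)$. There is an SQP with $n_1=n_2=m_1=K=1$ and $m_2=4$, satisfying Assumptions 1–3, with the following properties.*

*(a) There are $\mu^0>0$ and $x^0\in\mathcal F_0$ with $\delta(\mu^0,x^0)=\beta$ such that, for $\epsilon\le\gamma\mu^0$, the first Newton step of Algorithm 1 applied to $\eta_0$ makes the second stage infeasible.*

*(b) For no $\mu>0$ is $\eta_0(\mu,\cdot)$ $\mu$-self-concordant.*

*Proof.* For a large $R>1$, consider

$$
\text{minimize }\ x+\tfrac12y^2\quad\text{subject to }\ x\ge R-R^3,\quad1\pm y\ge0,\quad x\pm y\ge0,
$$

where only the first constraint belongs to the first stage. Here $\mathcal F_0=(0,\infty)$, and the assumptions hold. The function

$$
V_2=\tfrac12\ln\big((1+y)^{-2}+(1-y)^{-2}+(x+y)^{-2}+(x-y)^{-2}\big)
$$

is convex and even in $y$, so the subproblem is solved by $y=0$. The mixed derivative of $V_2$ vanishes there. Thus [3, (18)] agrees with the exact Hessian in this example.

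We have $\eta_0(\mu,x)=x+\mu\varphi(x)$, where

$$
\varphi(x)=-c_1\ln(x+R^3-R)+\frac{c_2}2\ln(2+2x^{-2}),\qquad\varphi'(x)=-\frac{c_1}{x+R^3-R}-\frac{c_2}{x^3+x}<0.
$$

As $R\to\infty$,

$$
\kappa:=\sqrt{\varphi''(R)}\sim\sqrt{3c_2}\,R^{-2},\qquad\varphi'''(R)\sim-12c_2R^{-5}.
$$

The $\mu$-self-concordance of $\eta_0(\mu,\cdot)$ means that $|\varphi'''|\le2(\varphi'')^{3/2}$. This fails at $x=R$ for large $R$, which proves (b).

For (a), take $x^0=R$ and $1/\mu^0=\beta\kappa-\varphi'(R)>0$. Since $\delta(\mu,R)=|1/\mu+\varphi'(R)|/\kappa$, we have $\delta(\mu^0,R)=\beta$ and $\delta:=\delta(\gamma\mu^0,R)>\beta$. The first Newton step therefore leads to $x=R-\theta\delta/\kappa$.

For either step rule, $\theta\delta$ is bounded below by a positive constant independent of $R$. Since $1/\kappa$ has order $R^2$, we get $x<0$ for large $R$. Then no $y$ satisfies $x\pm y\ge0$. $\square$

Part (a) contradicts Theorems 6 and 7 of [3] as printed. Part (b) contradicts its Corollary 1 and its Theorem 5, the self-concordant family statement on which those theorems rest.

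## 6 Concluding Remarks

We have proved the short-step and long-step bounds of [3] for the corrected algorithms, and shown that the uncorrected ones can break down. We make no claim about using $\eta_0$ with other step rules, such as a line search.

The proofs of Theorems 1 and 2 use the barrier only through Lemmas 2 and 3 and the bound $\nu\le\vartheta$. Two variants follow with no further work.

First, suppose that for every $k$ the range of $T^{(k)}$ lies in that of $W^{(k)}$, and that $p_kc_2\ge c_3$. Then $V_2^{(k)}$ itself supplies the third inequality of (6). In this case both theorems hold for $\eta_0$, with its exact Hessian.

Second, one may keep the terms $V_3^{(k)}$ and drop the terms $V_2^{(k)}$. Each subproblem then has a single volumetric barrier, and both theorems hold with $\nu$ and $\vartheta$ replaced by the smaller number

$$
225\Big(n_1\sqrt{m_1}+\sqrt{m_2}\sum_kr_k\Big),\qquad r_k\le\min\{m_2,\ n_1+n_2\}.
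$$
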